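# Optimal Deterministic Auctions Cannot Be Learned, Even in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curve of a revenue-maximization algorithm records its revenue gap on one fixed distribution as the sample grows. Hanneke, Kalavasis, Moran and Velegkas showed that, for one buyer and one item, a single algorithm drives this curve to zero on every distribution. We show that this fails for auctions. Consider two *independent* additive bidders with bounded values for a constant number of items. Every algorithm that outputs deterministic truthful auctions stays a constant below the best such auction on some fixed distribution, at every sample size and with probability one. For additive bidders with arbitrary joint distributions we find the exact boundary: a Bayes-consistent algorithm exists if and only if there is one bidder or one item. For combinatorial auctions with $k$ bidders, the largest fraction of the optimal deterministic revenue that can be guaranteed in the limit is $(1+o(1))/\ln k$.

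The main technical step is a rigidity theorem. We embed a linearity test in the incentive constraints, so that every nearly optimal auction must encode a hidden function of the distribution exactly, on a set of positive measure. No finite sample allows this.

## 1 Introduction

A seller with unlimited data might expect to do as well as a seller who knows the distribution of values. The corresponding statement for classification is the theorem of Stone (1977). For pricing one item to one buyer, it was proved by Hanneke, Kalavasis, Moran and Velegkas (2026), with no assumption on the distribution. They went on to classify the rates of convergence, and proposed revisiting other mechanism design problems in the same framework.

Before asking for rates in a richer setting, one has to know that the learning curves converge to zero. We study this question for deterministic dominant-strategy auctions, the class that contains posted prices, Myerson's auction and VCG. The answer is negative, although there are finitely many allocations, the values are bounded, and the learner competes only with auctions of its own kind.

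### 1.1 Learning Curves of Auctions

Throughout, an *auction* is deterministic, dominant-strategy truthful and ex-post individually rational. We write $\mathrm{rev}_D(M)$ for its expected revenue under a distribution $D$ of valuation profiles, and $\mathrm{opt}_D$ for the supremum over all auctions. A learner maps $n$ i.i.d. profiles to an auction $\widehat M_n$. It may toss coins, so universally truthful mechanisms are covered. Its learning curve is $\mathrm{opt}_D-\mathbb E[\mathrm{rev}_D(\widehat M_n)]$.

**Definition 1 (Consistency).** A learner is *$\alpha$-consistent* for a class of distributions if every $D$ in the class satisfies
$$\liminf_{n\to\infty}\mathbb E[\mathrm{rev}_D(\widehat M_n)]\ge\alpha\cdot\mathrm{opt}_D .$$
It is *Bayes-consistent* if it is $1$-consistent. We allow $\mathrm{opt}_D=\infty$.

### 1.2 Main Results

**Result I.** Bayes-consistency fails under the standard assumptions of independent bidders, additive valuations and bounded values.

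**Theorem 1 (Independent Bidders).** *There is an absolute constant $\delta>0$ such that the following holds for two additive bidders and $30$ items. For every learner there is a distribution $D=D_1\times D_2$, with all item values in $[0,3]$, such that for every $n$, almost surely,*
$$\mathrm{rev}_D(\widehat M_n)\le \mathrm{opt}_D-\delta .$$
*The distribution $D_2$ is the same for all learners.*

An arbitrarily slow learning curve still tends to zero. Here the curve stays above $\delta$ forever.

**Result II.** Once the bidders may be correlated, we can say exactly where consistency ends.

**Theorem 2 (The Boundary).** *For $k$ additive bidders and $m$ items, there is a Bayes-consistent learner for all distributions on $\mathbb R_+^{k\times m}$ if and only if $k=1$ or $m=1$. If $k,m\ge2$, then for every learner there is a bounded $D$ with $\mathrm{opt}_D>0$ such that $\mathrm{rev}_D(\widehat M_n)\le\frac{19}{20}\mathrm{opt}_D$ almost surely, for every $n$.*

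The positive part holds in every downward-closed single-dimensional environment, and for a single buyer with arbitrary valuations.

**Result III.** It remains to ask how much revenue can be recovered. Let $\alpha_k$ be the supremum of the $\alpha$ such that, for every number of items, some learner is $\alpha$-consistent for all joint distributions of $k$ monotone valuations.

**Theorem 3 (The Learnable Fraction).** *As $k\to\infty$,*
$$\alpha_k=\frac{1+o(1)}{\ln k}.$$

The learner works in every downward-closed environment. The impossibility again holds on one fixed distribution, at every sample size, almost surely.

**Comparison with PAC Results.** For independent bidders with bounded values, finitely many samples suffice to learn a nearly optimal mechanism that is *approximately* truthful (Gonczarowski and Weinberg, 2018; Brustle, Cai and Daskalakis, 2020). Theorem 1 implies that for exactly truthful deterministic auctions the sample complexity is infinite, even over finitely supported distributions. The fixed hard distributions in our theorems have no density, and this is necessary. Both facts are proved in Appendix A. Our lower bounds do not apply to mechanisms that are truthful only in expectation.

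### 1.3 Technical Overview

#### 1.3.1 Lower Bound Constructions

A truthful auction offers each bidder a menu that depends only on the other reports. The bidders' choices must be compatible at *every* profile. A small pricing error can therefore make the auction infeasible, and repairing it can cost a constant.

**Independent bidders.** Bidder 1 holds three pairwise independent uniform numbers $z_1,z_2,z_3$ whose sum is an integer. Three differences between her item values encode $z_1$, $z_2$ and $\theta(z_3)$, where $\theta$ is a hidden increasing function. Auxiliary types force a nearly optimal auction to offer bidder 2 three price differences $g_1,g_2,g_3$ with $\sum_c g_c=\sum_c z_c$. Truthfulness forces each $g_c$ to be nearly monotone in $z_c$.

We prove that these conditions imply $g_c=z_c+\text{constant}$, *exactly*, with probability at least $2/3$. The difficulty is that the seller may sacrifice a small set of types and try to discretize the rest, at any scale or mixture of scales. Once exact linearity is known, the prices offered to bidder 1 must reproduce $\theta$.

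**Correlated bidders.** Here the informed seller makes a bidder exactly indifferent between several bundles, and breaks the tie in a way that suits the other bidders. A learner almost surely misses the tie. A random hypergraph lets us make all $k$ ties necessary at once.

#### 1.3.2 Algorithmic Constructions and Analyses

All our learners run capped empirical revenue maximization over a countable list of auctions. The work lies in showing that one list competes with every measurable auction under every distribution. In one dimension we thicken compact parts of the winning regions. In general we combine selling to a dominant bidder with VCG plus entry fees.

### 1.4 Takeaways and Open Questions

For deterministic multi-item auctions, knowing the prior can be worth a factor of about $\ln k$ more than any number of samples from it. Two questions remain.

**The Learnable Fraction under Independence.** We prove Theorem 1 with $\delta=10^{-16}$ and have not optimized this constant. Can a fraction independent of $k$ be learned for independent bidders with general valuations?

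**Independent Items.** Our construction correlates the values of one bidder across items. Is there a Bayes-consistent learner when all $km$ values are independent?

### 1.5 Related Work

**Revenue Maximization.** The sample complexity of single-dimensional auctions was studied by Cole and Roughgarden (2014) and settled up to logarithmic factors by Guo, Huang and Zhang (2019). Dughmi, Han and Nisan (2014) proved an exponential lower bound for one buyer with correlated item values. For correlated bidders, Fu et al. (2014) and Albert, Conitzer and Stone (2017) ask when samples suffice to exploit the correlation through Bayesian constraints. The lower bounds in this literature let the hard distribution depend on the sample size. Papadimitriou and Pierrakos (2011) study deterministic single-item auctions for a known correlated prior, and Huo et al. (2022) train such auctions from data.

**Learning Curves.** Universal rates were systematized by Bousquet et al. (2021). The closest work to ours is Hanneke et al. (2026), whose consistency theorem is the case $k=m=1$ of Theorem 2. Like their bounded-support lower bound, ours draw the hard distribution at random from an uncountable ensemble.

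**Borrowed Tools.** Our rigidity argument is inspired by Roberts' theorem (1979) and by linearity testing (Blum, Luby and Rubinfeld, 1993), but uses neither result. The revenue bound in Section 4.3 is a virtual-welfare bound in the style of Myerson (1981) and Cai, Devanur and Weinberg (2016). Section 5 uses the lookahead idea of Ronen (2001) and a price-discounting argument attributed to Nisan (see Chawla, Hartline and Kleinberg, 2007). Micali and Valiant (2008) showed how to earn a logarithmic fraction of the welfare that remains without the strongest bidder. Section 5.4 is a variant of their idea.

## 2 Roadmap

Section 3 fixes the model. Section 4 proves Theorem 1. Section 5 gives the learners for Theorems 2 and 3, and Section 6 gives the matching lower bounds.

## 3 Formal Definitions

### 3.1 Auctions and Learners

An *environment* consists of Borel type spaces $V_i\subseteq\mathbb R_+^d$ and a downward-closed set of allocations $\mathcal O\subseteq\{0,1\}^{k\times d}$. Bidder $i$ values $o\in\mathcal O$ at $\langle v_i,o_i\rangle$. For additive bidders the coordinates are items and $V_i=\mathbb R_+^m$. In a combinatorial auction the coordinates are nonempty bundles and $V_i$ is the set of monotone valuations.

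An *auction* is a Borel map $(x,p):\prod_iV_i\to\mathcal O\times\mathbb R_+^k$ such that, for all $i$, $v$ and $v_i'$,
$$u_i(v):=\langle v_i,x_i(v)\rangle-p_i(v)\ \ge\ \max\{0,\ \langle v_i,x_i(v_i',v_{-i})\rangle-p_i(v_i',v_{-i})\}.$$
A *learner* assigns an auction to each sample and random seed, and is jointly Borel in the sample, the seed and the reports.

We use two standard consequences of truthfulness. For fixed $v_{-i}$, the payment of $i$ depends only on her allocation, so it takes finitely many values. Also, adding two incentive constraints gives *weak monotonicity*:
$$\langle v_i-v_i',\ x_i(v_i,v_{-i})-x_i(v_i',v_{-i})\rangle\ge0. \tag{1}$$

### 3.2 A Random Increasing Function

Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$, and let $\xi_1,\xi_2,\dots$ be i.i.d. uniform on $(0,1]$. Define the strictly increasing function
$$\Theta(y)=\sum_{j:\,q_j<y}2^{-j}\xi_j\in[0,1],\qquad y\in[0,1].$$
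Its increments over disjoint intervals are independent and have densities. Its values at finitely many distinct points of $(0,1)$ therefore have a joint density, which gives the following.

**Fact 4.** *For $y\in(0,1)$, the conditional law of $\Theta(y)$ given the values of $\Theta$ at finitely many other points almost surely has a density.*

## 4 Universal Lower Bound for Independent Bidders

Let $Z_1,Z_2$ be independent and uniform on $(0,1)$. Let $Z_3\in(0,1)$ be such that $\kappa:=Z_1+Z_2+Z_3\in\{1,2\}$, which defines $Z_3$ almost surely. The three coordinates of $Z$ are uniform and pairwise independent.

### 4.1 A Linearity Test with an Exact Conclusion

**Lemma 5.** *Let $A_1,A_2,A_3$ be pairwise independent real random variables, and let $r\ge0$. If $\Pr[|A_1+A_2+A_3|>r]\le0.004$, then each $A_c$ lies in some closed interval of length $4r$ with probability at least $0.9$.*

*Proof.* Let $q_c(\beta)$ be the lower $\beta$-quantile of $A_c$, and put $w_c=q_c(0.95)-q_c(0.05)$. Fix $\beta\in\{0.3,0.7\}$.

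The event $A_1\ge q_1(0.95)$ has probability at least $0.05$. Conditioned on it, the events $A_2\ge q_2(\beta)$ and $A_3\ge q_3(0.9-\beta)$ have probabilities at least $1-\beta$ and $0.1+\beta$. All three events therefore occur together with probability at least $0.005$, so
$$q_1(0.95)+q_2(\beta)+q_3(0.9-\beta)\le r .$$
The same argument for lower tails gives
$$q_1(0.05)+q_2(\beta)+q_3(1.1-\beta)\ge-r.$$
Hence $w_1\le2r+q_3(1.1-\beta)-q_3(0.9-\beta)$. Summing over the two values of $\beta$ gives $2w_1\le4r+w_3$. We may number the variables so that $w_1$ is largest, and then $w_1\le4r$. ∎

**Lemma 6 (Rigidity).** *Let $G$ be a Borel set with $\Pr[Z\in G]\ge1-10^{-8}$. Let $T_1,T_2,T_3\subseteq[0,1]$ be Borel sets of measure at least $1-10^{-8}$. Suppose that a Borel map $g:G\to[0,1]^3$ satisfies:*

1. *$\sum_cg_c(z)=\sum_cz_c$ for all $z\in G$;*
2. *if $z,z'\in G$ and $z_c<z_c'$, then no $t\in T_c$ has $g_c(z')<t<g_c(z)$.*

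*Then there is $b\in\mathbb R^3$ with $\sum_cb_c=0$ such that $\Pr[Z\in G,\ g(Z)=Z+b]\ge2/3$.*

*Proof.* Put $\eta=10^{-3}$, and write $|\cdot|$ for the Lebesgue measure of a set.

**Reduction to one-variable functions.** Let $F_c(t)=|T_c\cap[0,t]|$. By property 2, $z_c<z_c'$ implies $F_c(g_c(z))\le F_c(g_c(z'))$. For $y\in(0,1)$ define
$$\psi_c(y)=\sup\{F_c(g_c(z)):z\in G,\ z_c<y\},\qquad\sup\emptyset=0 .$$
This function is nondecreasing. We have $F_c(g_c(z))=\psi_c(z_c)$ whenever $z\in G$ and $\psi_c$ is continuous at $z_c$.

For each level $u\in[0,F_c(1)]$ consider the intervals $I_c(u)=\psi_c^{-1}(u)$ and $J_c(u)=F_c^{-1}(u)$. The $J_c(u)$ are nonempty, closed and disjoint, and each meets $T_c$ in a null set. Thus $\sum_u|J_c(u)|\le10^{-8}$. Only countably many levels have $|J_c(u)|>\eta|I_c(u)|$, and their intervals $I_c(u)$ have total length at most $10^{-5}$.

Define
$$A_c=\min J_c(\psi_c(Z_c))-Z_c,\qquad L_c=|I_c(\psi_c(Z_c))|.$$
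Both depend on $Z_c$ alone. By the above, there is an event $\mathcal E$ of probability at least $1-10^{-4}$ on which $Z\in G$ and
$$|g_c(Z)-Z_c-A_c|\le\eta L_c\quad\text{for all }c. \tag{2}$$
By property 1, on $\mathcal E$ we also have
$$|A_1+A_2+A_3|\le\eta(L_1+L_2+L_3). \tag{3}$$

**Choosing the scale.** Let $r\ge0$ be the least number such that $\Pr[L_c>r]\le10^{-3}$ for all $c$. By (3), $\Pr[|\sum_cA_c|>3\eta r]\le0.004$. Lemma 5 gives constants $b_c$ with
$$\Pr[|A_c-b_c|\le6\eta r]\ge0.9 .$$

**The scale is zero.** Suppose that $r>0$. Then some index, say $c=1$, has $\Pr[L_1>r/2]>10^{-3}$. On each interval $I_1(u)$, the variable $A_1$ is a constant minus $Z_1$. So $|A_1+b_2+b_3|\ge L_1/4$ on at least half of that interval, and
$$U=\{L_1>r/2,\ \ |A_1+b_2+b_3|\ge L_1/4\}$$
has probability more than $5\cdot10^{-4}$.

The event $U$ depends only on $Z_1$. Conditioned on $U$, with probability at least $1-2(0.101)>1/2$, both $c=2$ and $c=3$ satisfy $|A_c-b_c|\le6\eta r$ and $L_c\le r$. These conditions and $U$ hold together with probability more than $10^{-4}$, so they hold at some point of $\mathcal E$. There (3) gives
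$$L_1/4\le12\eta r+\eta(L_1+2r)\le29\eta L_1,$$
a contradiction.

Hence $r=0$. With probability at least $1-0.3-0.003-10^{-4}>2/3$, the event $\mathcal E$ holds, every $L_c$ is $0$, and every $A_c$ equals $b_c$. Then $g(Z)=Z+b$ by (2), and $\sum_cb_c=0$ by property 1. ∎

### 4.2 Construction of the Ensemble

Let $\delta=10^{-16}$. We define a product distribution $D_\theta$ for each strictly increasing $\theta:[0,1]\to[0,1]$. Write $\theta_1=\theta_2=\mathrm{id}$ and $\theta_3=\theta$.

**Items.** There are six *core* items $\Omega=\{0,1,2,3,*_1,*_2\}$. Let $E_\kappa=\{0,1,2,3,*_\kappa\}$ for $\kappa\in\{1,2\}$.

A *gadget of bidder $i$* is a pair $\gamma=(i,Y)$ with $Y\subseteq\Omega$.

- For $i=1$, the set $Y$ is a singleton or one of $\{0,1\},\{1,2\},\{2,3\},\{*_1,*_2\}$.
- For $i=2$, the set $Y$ is $E_1$ or $E_2$.

Each of these twelve gadgets has a *key* item $\omega_\gamma$ and a *label* item $\lambda_\gamma$, for $30$ items in total. Let $K_i$ be the set of keys of bidder $i$'s gadgets, so $|K_1|=10$ and $|K_2|=2$. When the opponent's type *arms* the gadget $(i,Y)$, the seller will have to give bidder $i$ an item of $Y$.

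In the following types, all unspecified values are $0$.

**Guard types.** Each gadget $\gamma=(i,Y)$ gives bidder $i$ two types. The type $Q_\gamma$ values each item of $(\Omega\setminus Y)\cup K_i$ at $2$, and values $\lambda_\gamma$ at $1$. The type $P_\gamma$ is the same, except that it values $\omega_\gamma$ at $3$.

**Working types.** A working type of bidder $i$ has a vector $f\in[0,6]^\Omega$, is either *low* or *high*, and arms some gadgets of the opponent. It values:

- each core item $o$ at $2+\delta f(o)$;
- each item of $K_i$ at $2$ if it is low, and at $2+40\delta$ if it is high;
- the key of each gadget that it arms at $3/2$.

Bidder 1 has a low and a high working type for each value $z$ of $Z$. Their *kind* is $\kappa=z_1+z_2+z_3$, and they arm $(2,E_\kappa)$. Writing $s_c=\theta_c(z_c)$, we set
$$f(0)=f(*_1)=f(*_2)=0,\qquad f(c)=s_1+\dots+s_c\quad(c=1,2,3).$$

Bidder 2 has thirteen kinds of working types, each with a set $C\subseteq\Omega$. Such a type arms $(1,\{o\})$ for all $o\in\Omega\setminus C$, and also arms $(1,C)$ if $|C|=2$. In the table, $c$ ranges over $\{1,2,3\}$.

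| Kind | Nonzero entries of $f$ | $C$ |
|---|---|---|
| Probe $c$, with parameter $t\in[0,1]$ | $f(c-1)=5,\ f(c)=5+t$ | $\{c-1,c\}$ |
| Lower anchor $c$ | $f(c-1)=f(c)=5$ | $\{c-1\}$ |
| Upper anchor $c$ | $f(c-1)=5,\ f(c)=6$ | $\{c\}$ |
| Two pins | $f(0)=f(*_1)=f(*_2)=5$ | $\{0\}$ or $\{*_1,*_2\}$ |
| Two more pins | $f(3)=5,\ f(*_1)=4,\ f(*_2)=3$ | $\{3\}$ or $\{*_1,*_2\}$ |

**The distribution.** The bidders are independent. Each is a uniformly random guard with probability $1/2$. Otherwise she is a working type, low or high with equal probability. Bidder 1 draws $z$ from the law of $Z$. Bidder 2 draws a uniform kind and, for a probe, a uniform $t$. Only bidder 1's distribution depends on $\theta$.

### 4.3 Optimal Revenue under $D_\theta$

Define *virtual values* to equal values, except that $Q_\gamma$ has virtual value $1$ for $\omega_\gamma$. Let $\Phi_\theta$ be the expected maximum virtual welfare.

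Given an auction $M$, define the *excess rent* $\rho_i(v)$ to be $u_i(v)$, except that
$$\rho_i(P_\gamma,v_{-i})=u_i(P_\gamma,v_{-i})-\mathbf 1\{i\text{ receives }\omega_\gamma\text{ at }(Q_\gamma,v_{-i})\}.$$
This is nonnegative because $P_\gamma$ can report $Q_\gamma$. Let
$$\mathrm{loss}(v)=(\text{maximum virtual welfare at }v)-(\text{virtual welfare of }x(v))+\rho_1(v)+\rho_2(v)\ \ge\ 0.$$
The types $P_\gamma$ and $Q_\gamma$ are equally likely, and the bidders are independent. Since revenue is welfare minus utilities, it follows that
$$\mathrm{rev}_{D_\theta}(M)=\Phi_\theta-\mathbb E[\mathrm{loss}(v)]. \tag{4}$$

**Lemma 7.** $\mathrm{opt}_{D_\theta}\ge\Phi_\theta-600\delta$.

*Proof.* We specify menus and compatible optimal choices. Taking nothing for free is always allowed.

**Facing a guard.** Bidder $i$ faces item prices. Each item of $\Omega\cup K_i$ costs $2$, and each label of her own gadgets costs $1$. If the opponent is $Q_\gamma$, she may also buy $\omega_\gamma$ for $3/2$.

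A working type buys $\Omega\cup K_i$, and also buys $\omega_\gamma$ if it is offered and she arms $\gamma$. A guard buys $K_i$ and her own label. When two guards meet, each core item goes to one who values it at $2$, if there is one. All these choices are optimal.

**Facing a working type.** Bidder $i$ picks a single option. For each of her gadgets $\gamma$ she is offered the following.

- If $\gamma$ is not armed, $K_i\cup\{\lambda_\gamma\}$ costs $2|K_i|+1$. Both guards of $\gamma$ take it.
- If $\gamma$ is armed, this bundle costs $2|K_i|+2$, and $P_\gamma$ takes it. The same bundle without $\omega_\gamma$ costs $2|K_i|-1$, and $Q_\gamma$ takes it.

She is also offered *working options*, each priced at $2$ per item plus a nonnegative surcharge.

- Bidder 1 is offered $K_1\cup(\Omega\setminus\{o\})$ for each $o\in C$. Against the probe $(c,t)$, the option $o=c-1$ has surcharge $\delta\theta_c(t)$. All other surcharges are $0$.
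- Bidder 2 is offered $K_2\cup\{o\}$ for each $o\in E_\kappa$. The surcharges for $o=0,1,2,3,*_\kappa$ are $\delta$ times $0,\ z_1,\ z_1+z_2,\ \kappa,\ 0$, respectively.

The guards' choices are optimal. A guard gets utility at most $0$ from the options of another gadget. From a working option, $Q_\gamma$ gets at most $0$ and $P_\gamma$ gets at most $1$. If $\gamma=(i,Y)$ is armed, every working option meets $Y$, so $P_\gamma$ gets at most $-1$ from it.

A working type gets negative utility from the gadget options, and nonnegative utility from her best working option. When two working types meet, they can choose the same $o$. With the probe $(c,t)$, both weakly prefer $o=c$ if $t>z_c$, and $o=c-1$ otherwise. With an anchor or a pin, the unique $o\in C\cap E_\kappa$ is optimal for both.

When a guard meets a working type, the only possible conflict is over $\omega_\gamma$. The guard $Q_\gamma$ gives it up exactly when the opponent buys it. So all allocations are feasible.

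**Other reports.** A bidder whose opponent reports a type not listed in Section 4.2 gets nothing. An unlisted type facing a listed one takes a favorite option, with a fixed tie-breaking order. This defines an auction on all profiles.

**Loss.** Keys and labels are allocated so as to maximize virtual welfare, and each core item loses at most $6\delta$. Guards have zero excess rent. A working type has utility at most $(36+40|K_i|)\delta$. The loss is therefore at most $(36+436+116)\delta<600\delta$, and (4) applies. ∎

### 4.4 Nearly Optimal Auctions Determine $\theta$

Say that $M$ *fits* $\theta$ if $\mathbb E_{D_\theta}[\mathrm{loss}]\le601\delta$. By (4) and Lemma 7, an auction that does not fit $\theta$ earns less than $\mathrm{opt}_{D_\theta}-\delta$.

Suppose that $M$ fits $\theta$. Call a type *good* if it is a high working type and the expected loss conditioned on it is below $1/200$. Each guard has probability at least $1/40$. The low types of any one kind have probability at least $1/52$, and so do the high types. By Markov's inequality, among the high types of any one kind, the fraction that is not good is at most
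$$52\cdot200\cdot601\,\delta<10^{-9}. \tag{5}$$
In particular, all high anchors and high pins are good.

The next lemma turns the bound on the average loss into a statement about every pair of good types.

**Lemma 8.** *If both types are good, then each bidder $i$ receives all of $K_i$. Bidder 2 receives exactly one core item, which lies in $C\cap E_\kappa$, and bidder 1 receives the other five.*

*Proof.* Let $j$ be the opponent of $i$, and let $S$ be the bundle of $i$. Misallocating a key costs at least $1/2$ in virtual welfare.

Since $v_j$ is good, some low type $v_i'$ of the same kind as $v_i$ has $\mathrm{loss}(v_i',v_j)<1/2$. That type receives all of $K_i$. The vector $v_i-v_i'$ equals $40\delta$ on $K_i$, is at most $6\delta$ in absolute value on each of the six core items, and vanishes elsewhere. If $S$ missed an item of $K_i$, the left side of (1) would be at most $36\delta-40\delta<0$. So each bidder receives all her own keys, and hence none of her opponent's.

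Now let $v_j$ arm $\gamma=(i,Y)$. Since $v_j$ is good, the loss is below $1/2$ at both $(Q_\gamma,v_j)$ and $(P_\gamma,v_j)$. The first bound shows that $Q_\gamma$ does not receive $\omega_\gamma$. The second then gives $u_i(P_\gamma,v_j)<1/2$. If $S\cap Y$ were empty, reporting $v_i$ would give $P_\gamma$ utility at least
$$P_\gamma(S)-v_i(S)\ge1-436\delta>1/2.$$
Hence $S$ meets $Y$.

So bidder 2 receives an item of $E_\kappa$. Bidder 1 receives every core item outside $C$, and one inside $C$ if $|C|=2$. The claim follows. ∎

**Proposition 9.** *If one auction fits both $\theta$ and $\theta'$, then $\theta=\theta'$ on a set of positive Lebesgue measure.*

*Proof.* For bidder 2 we use only types that are good for both functions. Let $T_c$ be the set of $t$ for which the high probe $(c,t)$ is such a type. By (5), $|T_c|\ge1-10^{-8}$. For bidder 1 we use the good types of either distribution. Lemma 8 applies to all these pairs. Call the core item of bidder 2 the *outcome*.

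**Prices offered to bidder 2.** Fix a good type $v$ of bidder 1, of kind $\kappa$. The anchors and pins realize every outcome in $E_\kappa$. Bundles of bidder 2 with the same outcome differ only in labels, which working types value at $0$. Each outcome $o$ therefore has a well-defined price $\pi_v(o)$, and bidder 2's outcome maximizes $\delta f(o)-\pi_v(o)$ over $E_\kappa$. Put
$$g_c(v)=\big(\pi_v(c)-\pi_v(c-1)\big)/\delta .$$
The anchors give $0\le g_c(v)\le1$. The first two pins give $\pi_v(0)=\pi_v(*_\kappa)$, and the other two give $\pi_v(3)=\pi_v(*_\kappa)+\kappa\delta$. Hence $\sum_cg_c(v)=\kappa$.

Suppose that $g_c(v')<t<g_c(v)$ for some $t\in T_c$. Against the probe $(c,t)$, the outcome is $c-1$ for $v$ and $c$ for $v'$. Applying (1) to bidder 1 shows that
$$g_c(v')<t<g_c(v),\quad t\in T_c\qquad\Longrightarrow\qquad s_c(v')\le s_c(v). \tag{6}$$
This holds even if $v$ and $v'$ come from different distributions.

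**Applying rigidity.** Let $v(z)$ and $v'(z)$ be the high types of bidder 1 under $\theta$ and $\theta'$. By (5) and (6), Lemma 6 applies to each family. It gives vectors $b,b'$, each with coordinate sum zero, such that with probability at least $1/3$ both types are good and
$$g(v(Z))=Z+b,\qquad g(v'(Z))=Z+b'.$$
Discarding probability at most $6\cdot10^{-8}$, we may also require $Z_c+b_c\in T_c$ and $Z_c+b_c'\in T_c$ for all $c$. Take a compact set of such points that has positive probability. Its coordinate projections $Y_1,Y_2,Y_3$ have positive measure.

**The shifts agree.** Suppose that $b_c>b_c'$ for some $c\in\{1,2\}$. Choose $y_0<y_1<y_2$ in $Y_c$ with $y_2-y_0<b_c-b_c'$. Then
$$y_2+b_c'<y_0+b_c<y_1+b_c,$$
and the middle number lies in $T_c$. So (6) gives $y_2\le y_1$, which is false. By symmetry $b_c=b_c'$ for $c=1,2$, and therefore $b_3=b_3'$.

**The functions agree.** For $y_0<y_1<y_2$ in $Y_3$, applying (6) with $t=y_1+b_3$ gives $\theta'(y_0)\le\theta(y_2)$. All but countably many $y_0\in Y_3$ are both continuity points of $\theta$ and limits from the right of points of $Y_3$. At these points $\theta'(y_0)\le\theta(y_0)$. By symmetry, $\theta=\theta'$ on $Y_3$ outside a countable set. ∎

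### 4.5 Proof of Theorem 1

Fix a learner and $n$. Draw $\Theta$, and run the learner on $n$ samples from $D_\Theta$. Let $\mathcal F$ be generated by the seed, by the random choices of Section 4.2 for these samples, and by the values of $\Theta$ at the sampled third coordinates. The auction $\widehat M_n$ is determined by $\mathcal F$.

Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\mathcal F$. By Fact 4, $\Theta(y)\ne\Theta'(y)$ almost surely for an independent uniform $y$. By Fubini's theorem, the two functions almost surely agree only on a null set. Proposition 9 now gives
$$0=\Pr[\widehat M_n\text{ fits }\Theta\text{ and }\Theta']=\mathbb E\big[\Pr[\widehat M_n\text{ fits }\Theta\mid\mathcal F]^2\big].$$
So $\widehat M_n$ almost surely does not fit $\Theta$.

There are countably many $n$. Hence, for almost every realization $\theta$ of $\Theta$ and every $n$, the learner almost surely earns less than $\mathrm{opt}_{D_\theta}-\delta$. Fix any such $\theta$. ∎

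## 5 Universal Upper Bounds

### 5.1 Capped ERM over a Countable List

> **Capped Empirical Revenue Maximization**
>
> 1. **Input:** $n$ profiles and a fixed list of auctions $M_1,M_2,\dots$
> 2. For each $j\le n$, compute the sample mean of $\min\{\text{total payment in }M_j,\ n^{1/4}\}$.
> 3. **Return** the first auction with the largest mean.

**Lemma 10.** *For every $D$, this learner satisfies $\liminf_n\mathbb E[\mathrm{rev}_D(\widehat M_n)]\ge\sup_j\mathrm{rev}_D(M_j)$.*

*Proof.* By Hoeffding's inequality, all $n$ means are within $n^{-1/8}$ of their expectations, except with probability $2n\exp(-2n^{1/4})$. On that event, $\mathrm{rev}_D(\widehat M_n)$ is at least the expected capped revenue of any $M_j$ with $j\le n$, minus $2n^{-1/8}$. For fixed $j$, the expected capped revenue increases to $\mathrm{rev}_D(M_j)$. ∎

It remains to find lists that do not depend on $D$. Fix $D$ and an auction $M=(x,p)$. Call a compact set $X$ of profiles *tame* if the restrictions of $x$ and $p$ to $X$ are continuous. By Lusin's theorem, there is an increasing sequence of tame sets whose union has probability one.

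### 5.2 Single-Dimensional Bidders

**Proposition 11.** *Every environment with $d=1$ and $V_i=\mathbb R_+$ has a Bayes-consistent learner for all distributions.*

*Proof.* List all auctions of the following form. The winning region of bidder $i$ is a finite union of sets $Q+\mathbb R_+e_i$, where $Q$ is a closed dyadic cube. The regions are jointly feasible, and winners pay their thresholds.

Let $X$ be tame. The set $X_i=\{v\in X:x_i(v)=1\}$ is compact. Let $A_i^N$ be the union of $Q+\mathbb R_+e_i$ over the dyadic cubes $Q\subset\mathbb R_+^k$ of side $2^{-N}$ that meet $X_i$.

**Feasibility.** Suppose that for infinitely many $N$ there is a point $v^N\in\bigcap_{i\in I}A_i^N$, where $I$ is a fixed infeasible set of winners. Then $|I|\ge2$, since $X_i$ is empty when $\{i\}$ is infeasible. So the points $v^N$ are bounded, and have a limit point $v$. For each $i\in I$, compactness gives a point $(w,v_{-i})\in X_i$ with $w\le v_i$. By (1), all of $I$ wins at $v$ under $M$, a contradiction. The regions are therefore feasible for large $N$.

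**Revenue.** Fix $v\in X_i$, and let $t_N$ be the threshold of $i$ against $v_{-i}$. The point $(t_N,v_{-i})$ lies in a cube that meets $X_i$. So every limit point $t$ of $(t_N)$ has $(t,v_{-i})\in X_i$, and
$$t\ge p_i(t,v_{-i})=p_i(v).$$
By Fatou's lemma, the supremum of the revenue over the list is at least $\mathbb E[\mathbf 1_X\sum_ip_i]$. Let $X$ increase, and apply Lemma 10. ∎

### 5.3 Selling to a Dominant Bidder

Let $W(v)$ be the maximum welfare. Let $W_{-i}(v_{-i})$ be the maximum welfare of the bidders other than $i$.

**Lemma 12.** *Every environment has a countable list $\mathcal L$ of auctions such that, for every $D$, every auction $(x,p)$ and every $\beta\in(0,1)$,*
$$\sup_{M'\in\mathcal L}\mathrm{rev}_D(M')\ \ge\ (1-\beta)\,\mathbb E\Big[\sum_ip_i\,\mathbf 1\{\beta p_i>W_{-i}\}\Big].$$

*Proof.* An auction in $\mathcal L$ offers bidder $i$ each of her feasible nonzero allocations $o$ at price $W_{-i}+q_{i,o}(v_{-i})$. Here $q_{i,o}$ is a positive rational constant on each of finitely many disjoint half-open dyadic cubes, and is $\infty$ elsewhere. Ties are broken in a fixed order. A buyer values her purchase above $W_{-i}$, and hence above every other bidder's value for any allocation. So at most one bidder buys, and the auction is feasible.

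Fix a tame $X$ and a rational $\eta>0$. Consider the projection of $\{v\in X:x_i(v)=o\}$ to the coordinates $v_{-i}$. On this compact set, the price $\pi_{i,o}$ that $(x,p)$ charges for $o$ has a compact graph, so it is bounded and Borel. Let $q_{i,o}$ be the least multiple of $\eta$ strictly above $(1-\beta)\pi_{i,o}$ on this set, and $\infty$ elsewhere.

Use these prices at a profile $v\in X$ with $\beta p_i(v)>W_{-i}+\eta$. The option $o=x_i(v)$ has positive utility, so bidder $i$ buys some $o'$. She weakly prefers $o'$ at the new prices and $o$ at the old ones. Adding the two inequalities gives
$$\beta\pi_{i,o'}\ \ge\ \pi_{i,o'}-q_{i,o'}\ \ge\ \pi_{i,o}-q_{i,o}\ \ge\ \beta p_i(v)-\eta .$$
She therefore pays at least $(1-\beta)(p_i(v)-\eta/\beta)$.

Each $q_{i,o}$ is Borel with finitely many values. It thus agrees with a dyadic step function of the allowed form outside a set of arbitrarily small probability. Since $p$ is bounded on $X$, this replacement has an arbitrarily small effect on our lower bound. Finally, let $\eta\to0$ and let $X$ increase. ∎

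For $k=1$ we have $W_{-1}=0$. Letting $\beta\to0$ and applying Lemma 10 gives a Bayes-consistent learner. Together with Proposition 11, this proves the positive part of Theorem 2.

### 5.4 The Learner of Theorem 3

Let $k\ge3$. In VCG with fixed tie-breaking, bidder $i$ has utility $U_i=W-W_{-i}$ and pays some $c_i\ge0$, and $\sum_i(c_i+U_i)=W$.

For $\phi\ge0$, the auction $\mathrm{VCG}_\phi$ gives bidder $i$ her VCG allocation at price $c_i+\phi W_{-i}$ if $U_i\ge\phi W_{-i}$. Otherwise she gets nothing and pays nothing. It is truthful because the fee does not depend on her report, and feasible by downward closure. Write $r_\phi(v)$ for its total payment.

Run capped ERM on $\mathcal L$ together with all $\mathrm{VCG}_\phi$ for rational $\phi$. Let $R$ be the supremum of the revenue over this list. Since $r_{\phi'}\ge(\phi'/\phi)r_\phi$ for $\phi'<\phi$, we have $\mathbb E[r_\phi]\le R$ for all real $\phi\ge0$. Fix any auction $M=(x,p)$.

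**Profiles where some $p_i>2W_{-i}$.** Here $\sum_jp_j\le p_i+W_{-i}\le\frac32p_i$. By Lemma 12 with $\beta=1/2$, these profiles contribute at most $3R$ to the revenue of $M$.

**All other profiles.** Here $\sum_jp_j\le W$, and $\sum_jp_j\le3W_{-i}$ for every $i$. Put $\phi_0=1/(k\ln k)$. We claim that
$$(1-k\phi_0)\sum_jp_j(v)\ \le\ r_0(v)+\int_{\phi_0}^3r_\phi(v)\,\frac{d\phi}{\phi}. \tag{7}$$
The fees of bidder $i$ contribute at least $\min\{U_i,3W_{-i}\}-\phi_0W_{-i}$ to the integral. If $U_i>3W_{-i}$ for some $i$, this one contribution is $(3-\phi_0)W_{-i}$, which suffices. Otherwise the right side of (7) is at least $\sum_i(c_i+U_i)-k\phi_0W=(1-k\phi_0)W$. This proves the claim.

Taking expectations,
$$\mathrm{rev}_D(M)\le\Big(3+\frac{1+\ln(3k\ln k)}{1-1/\ln k}\Big)R=(1+o(1))\,R\ln k .$$
By Lemma 10, $\alpha_k\ge(1-o(1))/\ln k$. ∎

## 6 Universal Lower Bounds for Correlated Bidders

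### 6.1 Learners Miss Exact Ties

Both constructions have the following form. Draw a uniform *context* $z\in(0,1)$ and, independently, a *state* from a fixed distribution on a finite set. Bidder $i$ has finitely many *offset functions* $\theta_{i,a}$. Her type is a fixed Borel function of $z$, the state, and her own offsets $\theta_{i,a}(z)$.

An auction *ties at $z$* if there are a bidder $i$ and profiles $v,v'$ of context $z$, with $v_{-i}=v'_{-i}$, such that $p_i(v)-p_i(v')$ equals either $\theta_{i,a}(z)$ for some $a$, or $\theta_{i,a}(z)-\theta_{i,a'}(z)$ for some $a\ne a'$.

**Lemma 13.** *For every learner and every $c_0<c_1$, there are Borel offset functions with values in $[c_0,c_1]$ such that, for every $n$, almost surely, $\widehat M_n$ ties only at a null set of contexts.*

*Proof.* Let the offsets be independent copies of $c_0+(c_1-c_0)\Theta$. Draw the sample and a fresh context $z$, and fix $i$. Condition on the seed, on the contexts, states and offset values in the sample, on $z$, and on the other bidders' offsets at $z$.

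This determines $\widehat M_n$ and the finitely many possible $v_{-i}$. It therefore determines a finite set containing all possible payments of $i$. By Fact 4, the vector $(\theta_{i,a}(z))_a$ still has a density, so a tie has probability zero. Fubini's theorem and a union over $i$ and $n$ finish the proof. ∎

### 6.2 Two Bidders and Two Items

We prove the negative part of Theorem 2. Call the first two items $A$ and $B$. All values involving other bidders or items are zero, and they do not affect the argument.

**Construction of the Hard Distribution.** Bidder 1 has one offset $\theta(z)\in[1,2]$, chosen by Lemma 13. The state $(\sigma,a)$ is uniform on $\{(0,3),(0,6),(1,3)\}$. The values for $(A,B)$ are
$$v_1=\big(\theta(z),\ (\sigma+z)/2\big),\qquad v_2=(a,\ b),\qquad b=2+z .$$

**Optimal Revenue.** Offer $B$ to bidder 2 at $2$ plus the fractional part of $2v_{1B}$. Offer her $A$ at $6$ if $v_{1B}<1/2$, and at $3$ otherwise. Offer $A$ to bidder 1 only if $v_2\in\{3\}\times(2,3)$, at the price $\theta(v_{2B}-2)$.

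At most one bidder strictly wants $A$, and she gets it. If nobody does, it goes to an indifferent bidder when there is one, with priority to bidder 2. Sell $B$ whenever bidder 2 weakly wants it. In the three states this auction earns $\theta(z)+b$, $6+b$ and $3+b$. The total is
$$R(z)=\theta(z)+9+3b\le20.$$

**Sub-Optimality of the Learner.** We show that an auction that does not tie at $z$ earns at most $R(z)-1$ in total over the three states.

Suppose first that bidder 2 receives $A$ in state $(0,3)$. Then she has utility at least $3$ in state $(0,6)$. Each state yields at most $3+b$, and the total is at most $R(z)-1$.

Otherwise, the three states yield at most $\theta(z)+b$, $6+b$ and $3+b$. The first bound drops by at least $1$ unless $A$ goes to bidder 1 and $B$ to bidder 2. The third drops by at least $1$ unless bidder 2 gets both items. If neither drops, then against the same $v_2$ bidder 1 receives $A$ when $\sigma=0$ and neither item when $\sigma=1$. Both of her types value $A$ at $\theta(z)$, so her two payments differ by exactly $\theta(z)$. This is a tie.

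Since $R(z)-1\le\frac{19}{20}R(z)$, Lemma 13 completes the proof of Theorem 2. ∎

### 6.3 Combinatorial Auctions

Let $k\ge3$, $H=\lceil k/\ln k\rceil$ and $\varepsilon=1/(14kH)$.

**A Random Hypergraph.** For $P\subseteq[L]^k$, write $N_i(\tau_{-i})=\{t:(t,\tau_{-i})\in P\}$. For sufficiently large $L\ge2/\varepsilon^2$, there is a set $P$ such that, for all $i$ and all $\tau_{-i}\ne a_{-i}$,
$$|N_i(\tau_{-i})|\ge\varepsilon L/2,\qquad|N_i(\tau_{-i})\cap N_i(a_{-i})|\le2\varepsilon^2L. \tag{8}$$
To see this, include each point independently with probability $\varepsilon$. By the Chernoff bound, each of these polynomially many conditions fails with probability exponentially small in $L$.

**Items.** Call each $a\in[L]^k$ a *project*. Create an item for each unordered pair $\{(i,a),(j,a')\}$ with $i\ne j$ and $a\ne a'$. Let $B_{i,a}$ be the set of items that involve $(i,a)$. For $i\ne j$, the bundles $B_{i,a}$ and $B_{j,a'}$ are disjoint exactly when $a=a'$. Also create items $e_{i,t}$ for $i\in[k]$ and $t\in[H]$.

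**Construction of the Hard Distribution.** The state consists of a uniform $\tau\in P$ and independent levels $h_1,\dots,h_k\in[H]$ with $\Pr[h_i\ge t]=1/t$ for $t\in[H]$. Bidder $i$ has an offset $\theta_{i,a}(z)\in[0,\varepsilon]$ for each project, chosen by Lemma 13. She values a proper subset $S$ of the items at
$$\max\big\{h_i+\theta_{i,a}(z)\ :\ B_{i,a}\subseteq S,\ \text{ and }\ e_{i,h_i}\in S\text{ or }(\tau_i,a_{-i})\notin P\big\},$$
where $\max\emptyset=0$. She values the set of all items at $h_i+\varepsilon+\varepsilon(\tau_i-1+z)/L$. This valuation is monotone, is bounded by $h_i+2\varepsilon$, and determines $(z,\tau_i,h_i)$.

**Optimal Revenue.** Suppose that all reports other than $i$'s have the above form, with a common $z$. Offer bidder $i$ the bundle $B_{i,a}\cup\{e_{i,t}\}$ at price $t+\theta_{i,a}(z)$, for every $t\in[H]$ and every $a$ with $a_{-i}=\tau_{-i}$. In all other cases offer her nothing.

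If only one bidder has offers, she takes a favorite one or nothing. If two bidders have offers, then all reports have the above form with a common $z$, because $k\ge3$. In that case give everyone the option with $a=\tau$, using $t=h_i$ if $\tau\in P$ and $t=1$ otherwise. These choices are optimal and disjoint. Hence
$$\mathrm{opt}_D\ge\sum_i\mathbb E[h_i]\ge k\ln H .$$

**Sub-Optimality of the Learner.** Fix an auction and a context $z$ at which it does not tie. Call a bidder *served* if her bundle has positive value to her. Only served bidders pay.

If at least two bidders are served, there is one project $a$ such that each served bidder $i$ holds $B_{i,a}$ and no other $B_{i,a'}$. At such a profile, call a served bidder $i$ *distant* if $a_{-i}\ne\tau_{-i}$, and *exact* if $a=\tau$. At any profile, at most one served bidder is neither distant nor exact, and she pays at most $H+1$.

Fix $i$, $\tau_{-i}$ and $h_{-i}$. Then $\tau_i$ is uniform on $N_i(\tau_{-i})$ and independent of $h_i$.

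*Distant types.* If there are any, let $\pi$ be the least payment of a distant type. Her bundle contains some $B_{i,a}$ with $a_{-i}\ne\tau_{-i}$. Every type with $\tau_i\notin N_i(a_{-i})$ values that bundle at $h_i$ or more, so by truthfulness it pays at most $\pi+2\varepsilon$. By (8), the remaining types have probability at most $4\varepsilon$, and they pay at most $2H$. Every distant type has $h_i\ge\pi-2\varepsilon$. The expected payment from distant types is therefore at most
$$(\pi+2\varepsilon)\Pr[h_i\ge\pi-2\varepsilon]+8\varepsilon H\le1+4\varepsilon+8\varepsilon H .$$

*Exact types.* Suppose that two exact types have the same level $h$. They receive different projects $a\ne a'$, and both bundles contain $e_{i,h}$. Both types value these two bundles at $h+\theta_{i,a}(z)$ and $h+\theta_{i,a'}(z)$. Truthfulness then forces a tie. So each level has at most one exact type, and by (8) bidder $i$ is exact with probability at most $2/(\varepsilon L)\le\varepsilon$. The expected payment from exact types is at most $2\varepsilon H$.

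Summing over bidders, the expected revenue at context $z$ is at most
$$H+1+k(1+14\varepsilon H)=k+H+2.$$
By Lemma 13, for every $n$, almost surely,
$$\frac{\mathrm{rev}_D(\widehat M_n)}{\mathrm{opt}_D}\le\frac{k+H+2}{k\ln H}=\frac{1+o(1)}{\ln k}.$$
Together with Section 5.4, this proves Theorem 3. ∎

## A Omitted Details from Section 1

**Corollary 14 (Finite Support).** *In the setting of Theorem 1, for every learner and every $n$, some finitely supported product distribution has expected revenue gap at least $\delta/2$ at sample size $n$.*

*Proof.* Take $D$ from Theorem 1. Let $D^{(N)}$ be the product of the empirical distributions of $N$ independent draws from each $D_i$. Every fixed auction has the same revenue under $D^{(N)}$, on average, as under $D$. Hence $\mathbb E[\mathrm{opt}_{D^{(N)}}]\ge\mathrm{opt}_D$.

Averaged over $D^{(N)}$, the law of $n+1$ draws from $D^{(N)}$ is within total variation distance $(n+1)^2/N$ of $D^{n+1}$. Total payments are at most $90$. The learner's average revenue is therefore at most $\mathrm{opt}_D-\delta+90(n+1)^2/N$. For large $N$, some realization of $D^{(N)}$ has the claimed gap. ∎

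**Remark (Densities).** The distributions that have a density on a fixed bounded box form a separable set in total variation. On that box, revenue is Lipschitz in total variation, uniformly over auctions. List a $1/j$-optimal auction for each $j$ and each member of a countable dense subset. Lemma 10 then gives a Bayes-consistent learner for all these distributions. A bounded distribution that defeats this learner therefore cannot have a density.
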